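\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\runder}{\risk_{\mathrm{under}}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vth}{\hat{\bm{\theta}}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vp}{\bm{\pi}}

\title{Weighted trigonometric interpolation:\\ generalization error one frequency at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Chou, Rauhut, and Ward computed the exact risk of weighted minimum-norm interpolation of a random Fourier series from equispaced samples, and deduced that overparameterization can beat every underparameterized fit. We give short, matrix-free proofs of both results. The estimator replaces each frequency by a probability vector on its aliases, and the risk is the mean squared distance between that vector and a coordinate vector. Expanding the square gives the exact formula. One coordinatewise inequality then gives the benefit of overparameterization. The proofs need no divisibility assumptions, and they show that the benefit is present at every model size above the interpolation threshold.
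\end{abstract}

\section{Introduction}
Suppose that a trigonometric polynomial with $D$ random coefficients, whose standard deviations decay like $(j+1)^{-r}$, is observed at $n$ equispaced points. We fit the observations with the lowest $p$ frequencies. For $p\le n$ we use least squares. For $p>n$ many fits are exact, and we select the one whose coefficients minimize
\[
\sum_{j=0}^{p-1}(j+1)^{2q}|v_j|^2 .
\]

The main theorem of Xie, Chou, Rauhut, and Ward \cite[Theorem 3.1]{XCRW} is an exact formula for the risk of this interpolant. Its principal consequence is that, when $q\ge r\ge1$, the best overparameterized model has strictly smaller risk than the best underparameterized one. Both statements involve only scalar sums, yet they are reached through pseudo-inverses, trace identities, and spectra of circulant matrices. This suggests a question:
\begin{center}
\emph{Can the risk, and the gain from overparameterization,\\ be read off from what the estimator does to a single frequency?}
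\end{center}
We show that they can.

\subsection{Main Contribution and Outline}
The grid cannot distinguish frequencies that are congruent modulo $n$. The estimator therefore answers every frequency $j$ in the residue class $k$ with the same coefficient vector $\vw^k$, which turns out to be a probability vector. If $\sigma_j$ is the variance of the $j$th coefficient and $\ve_j$ is the $j$th coordinate vector, then
\begin{equation}\label{eq:intro}
\risk=\sum_j\sigma_j\,\|\ve_j-\vw^{\,j\bmod n}\|^2 .
\end{equation}
Keeping the risk in this form removes most of the work from each part of the analysis.
\begin{itemize}
\item \emph{Overparameterized risk (Theorem~\ref{thm:over}).} The three terms of the formula in \cite{XCRW} are the three terms of $\|\ve_j-\vw\|^2=1-2w_j+\|\vw\|^2$. One orthogonality relation takes the place of a trace lemma, a lemma on circulant matrices, an eigenvalue computation, and three trace evaluations.
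\item \emph{Underparameterized risk (Theorem~\ref{thm:under}).} Each squared distance in \eqref{eq:intro} is $0$, $1$, or $2$. This takes the place of a second trace lemma and the squaring of a block matrix.
\item \emph{Comparison of the regimes (Theorem~\ref{thm:lowest}).} A termwise bound handles $p\le n$, and one coordinatewise inequality handles all $p>n$. The original argument differentiates an integral bound for $p\le n$, and then expands rational expressions at $p=2n$ and, for $q=r$, at $p=D$.
\end{itemize}
The only outside fact we use is the orthogonality of the exponentials on the grid. The rate bound of \cite{XCRW} also follows from \eqref{eq:intro}, with the same constants (Theorem~\ref{thm:rate}). That paper contains a separate concentration inequality, under additional distributional assumptions, which we do not treat.

Section~\ref{sec:form} sets up the model. Sections~\ref{sec:over} and~\ref{sec:under} contain the main proofs. Section~\ref{sec:disc} shows how far the conditions on $q$ and $r$ can be relaxed.

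\subsection{Previous work on aliasing and generalization}
The model of \cite{XCRW} descends from the Fourier model of Belkin, Hsu, and Xu \cite{BHX}. Engquist, Ren, and Yang \cite{ERY} rederived the risk formula and extended it to noisy data and weighted residuals, again through trace identities. Li \cite{Li} studied weighted interpolants of deterministic targets as the number of features grows.

The description of the interpolant that we use is not new. The entries of $\vw^k$ are the \emph{attenuation factors} of numerical Fourier analysis; see Gautschi \cite{Gautschi} and Locher \cite{Locher}. In learning theory, Muthukumar, Vodrahalli, Subramanian, and Sahai \cite{MVSS} found the weighted minimum-norm interpolant of a single frequency and explained its error by the spreading of the signal over aliases. We take the single-frequency viewpoint from them; see also \cite{NMS}. Closest to \eqref{eq:intro} is the work of Peters and Schuld \cite[Eqs.~(15) and (19)]{PS}, who give the interpolant for general weights. Their squared bias has the form \eqref{eq:intro} for a target with at most one frequency in each residue class. For such a target the noiseless fit at $p=n$ is already exact, so the comparison studied here does not arise.

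Targets with several frequencies per class appear in the literature on kernel interpolation. Spigler, Geiger, and Wyart \cite{SGW}, building on kriging theory \cite{Stein}, find the decay exponent of the error for random targets on a lattice. Beaglehole, Belkin, and Pandit \cite{BBP} give exact errors on a grid. They diagonalize the kernel matrix and evaluate an approximation term and two estimation terms separately.

Our proof of the exact formula is thus a direct assembly of familiar ingredients. We verify the interpolant instead of solving for it, and we split the error by \emph{input} frequency, so that no cross terms, matrix inverses, or auxiliary projections occur. We have not seen the proof of Theorem~\ref{thm:lowest}, or its conclusion for every $p>n$, elsewhere.

\section{Formulation}\label{sec:form}
Write $[n]=\{0,\dots,n-1\}$. Fix integers $1\le n\le D$ and real numbers $q,r\ge0$, and put
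\[
t_j=(j+1)^{-1},\qquad c_r=\Big(\sum_{j\in[D]}t_j^{2r}\Big)^{-1},\qquad \sigma_j=c_rt_j^{2r},
\]
so that $\sum_{j\in[D]}\sigma_j=1$. For $\vv\in\C^D$ let $f_{\vv}(x)=\sum_{j\in[D]}v_je^{ijx}$. We regard $\C^p$, $1\le p\le D$, as the subspace of vectors supported on $[p]$, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}\label{def:model}\textbf{(Signal, estimator, and risk \cite{XCRW})}
The signal is $f_{\vt}$, where $\vt\in\C^D$ is a centered random vector with $\E[\vt\vt^*]=\operatorname{diag}(\sigma_0,\dots,\sigma_{D-1})$. It is sampled on the grid $x_m=2\pi m/n$, $m\in[n]$. For $p\le n$, the estimator $\vth\in\C^p$ is the least squares fit to the samples. For $p\ge n$, it is the vector $\vv\in\C^p$ with $f_{\vv}=f_{\vt}$ on the grid that has the smallest norm $\|\vv\|_{(q)}$ for the inner product
\[
\langle\vu,\vv\rangle_{(q)}=\sum_{j\in[p]}t_j^{-2q}\,u_j\overline{v_j}.
\]
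The risk is $\E\|\vt-\vth\|^2$. We denote it by $\runder(p)$ in the first case and by $\risk_q(p)$ in the second.
\end{definition}

On the grid, $e^{ijx}$ depends only on $j\bmod n$, and summing a geometric series gives
\begin{equation}\label{eq:orth}
\frac1n\sum_{m\in[n]}e^{ijx_m}e^{-ikx_m}=
\begin{cases}1,&j\equiv k\pmod n,\\0,&\text{otherwise.}\end{cases}
\end{equation}
In particular, at $p=n$ there is exactly one interpolant, and the two estimators coincide.

For $k\in[n]$, let $C_k=\{j\in[D]:j\equiv k\pmod n\}$ be the class of aliases of $k$, and let $S_k=\sum_{j\in C_k}\sigma_j$. The aliases available to the model form the set $T_k=C_k\cap[p]$. Define $\vw^k\in\C^p$ by
\begin{equation}\label{eq:w}
w^k_j=\begin{cases}t_j^{2q}/Z_k,&j\in T_k,\\0,&j\notin T_k,\end{cases}
\qquad Z_k=\sum_{j\in T_k}t_j^{2q}.
\end{equation}
If $p\ge n$, then $k\in T_k$, so $\vw^k$ is a probability vector supported on $C_k$.

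\section{Risk Analysis in the Overparameterized Setting}\label{sec:over}
We begin with the main theorem. Formulas \eqref{eq:riskq} and \eqref{eq:risk0} are the statement of \cite[Theorem 3.1]{XCRW}.

\begin{theorem}\label{thm:over}\textbf{(Exact risk above the interpolation threshold)}
For $n\le p\le D$ and all $q,r\ge0$,
\begin{equation}\label{eq:main}
\risk_q(p)=\sum_{k\in[n]}\sum_{j\in C_k}\sigma_j\,\|\ve_j-\vw^k\|^2 .
\end{equation}
In particular, if $p=ln$ and $D=\tau n$ with integers $1\le l\le\tau$, then
\begin{align}
\risk_q(p)&=1-2c_r\sum_{k=0}^{n-1}\frac{\sum_{\nu=0}^{l-1}t_{k+n\nu}^{2q+2r}}{\sum_{\nu=0}^{l-1}t_{k+n\nu}^{2q}}
+c_r\sum_{k=0}^{n-1}\frac{\big(\sum_{\nu=0}^{l-1}t_{k+n\nu}^{4q}\big)\big(\sum_{\nu=0}^{\tau-1}t_{k+n\nu}^{2r}\big)}{\big(\sum_{\nu=0}^{l-1}t_{k+n\nu}^{2q}\big)^2},\label{eq:riskq}\\
\risk_0(p)&=1-\frac np+\frac{2n}{p}\,c_r\sum_{j=p}^{D-1}t_j^{2r}.\label{eq:risk0}
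\end{align}
\end{theorem}

\begin{remark}\label{rmk:brier}
Formula \eqref{eq:main} describes a guessing game. A frequency $j$ is drawn with probability $\sigma_j$. A forecaster is told $k=j\bmod n$ and announces the distribution $\vw^k$. The risk is the expected quadratic score of this forecast in the sense of Brier \cite{Brier}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Since $\vw^k$ is a probability vector supported on $C_k$, we have $f_{\vw^k}(x)=e^{ijx}$ on the grid for each $j\in C_k$. Hence $\vu=\sum_k\sum_{j\in C_k}\theta_j\vw^k$ interpolates the data. Any other interpolant is $\vu+\vh$, where $\vh\in\C^p$ and $f_{\vh}$ vanishes on the grid. By \eqref{eq:w} and \eqref{eq:orth}, for every $k$,
\[
\langle\vh,\vw^k\rangle_{(q)}=\frac1{Z_k}\sum_{j\in T_k}h_j=\frac1{nZ_k}\sum_{m\in[n]}f_{\vh}(x_m)e^{-ikx_m}=0 .
\]
Thus $\|\vu+\vh\|_{(q)}^2=\|\vu\|_{(q)}^2+\|\vh\|_{(q)}^2$, so $\vth=\vu$ and
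\begin{equation}\label{eq:error}
\vt-\vth=\sum_{k\in[n]}\sum_{j\in C_k}\theta_j\,(\ve_j-\vw^k).
\end{equation}
The $\theta_j$ are uncorrelated with variances $\sigma_j$, which gives \eqref{eq:main}.

Substituting $\|\ve_j-\vw^k\|^2=1-2w^k_j+\|\vw^k\|^2$ and \eqref{eq:w} gives the three terms of \eqref{eq:riskq} in order. For $q=0$, the vector $\vw^k$ has $l$ nonzero entries, each equal to $1/l=n/p$. The squared distance is then $1-n/p$ for $j<p$ and $1+n/p$ for $j\ge p$, which gives \eqref{eq:risk0}.
\end{proof}

\subsection{Asymptotic Rate for Matched Weights}
When $q=r$, the vector $\vw^k$ is proportional to the variances on $T_k$, and \eqref{eq:main} yields the rate bound of \cite{XCRW}. The bound is not needed later, and we prove it in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}\textbf{(Rate for matched weights)}
Let $q=r>1/2$ and $p=ln\le D$ with an integer $l\ge2$. Put
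\[
d_r=\frac{2^{1-2r}-(l+1)^{1-2r}}{2r-1},\qquad \delta=d_rn^{-2r},\qquad \kappa=1-(D+1)^{1-2r}.
\]
Then
\[
\risk_r(p)\le\frac{2+\delta}{(1+\delta)\kappa}\,n^{1-2r}+\frac{d_r}{(1+\delta)\kappa}\,n^{-2r}p^{1-2r}.
\]
\end{theorem}

\section{Risk Analysis in the Underparameterized Setting and Comparison of the Regimes}\label{sec:under}
Below the threshold, each frequency is kept, confused with a lower alias, or discarded.

\begin{theorem}\label{thm:under}\textbf{(Exact risk below the interpolation threshold)}
For $1\le p\le n$,
\begin{equation}\label{eq:under}
\runder(p)=\sum_{j=p}^{D-1}\sigma_j+\sum_{k=0}^{p-1}(S_k-\sigma_k).
\end{equation}
For $D=\tau n$, the second sum equals $c_r\sum_{\nu=1}^{\tau-1}\sum_{k=0}^{p-1}t_{k+n\nu}^{2r}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Least squares is orthogonal projection on the grid. By \eqref{eq:orth}, it sends $\ve_j$, $j\in C_k$, to $\ve_k$ if $k<p$ and to $\bm0$ if $k\ge p$. In both cases the image is the vector $\vw^k$ of \eqref{eq:w}, so \eqref{eq:error} holds and the risk is again the sum in \eqref{eq:main}. The squared distance $\|\ve_j-\vw^k\|^2$ is $0$ if $j=k<p$, is $2$ if $j\ne k$ and $k<p$, and is $1$ if $k\ge p$. These are the coefficients of $\sigma_j$ in \eqref{eq:under}.
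\end{proof}

We now compare the two regimes. The assumption $D>n$ says only that an overparameterized model exists.

\begin{theorem}\label{thm:lowest}\textbf{(Benefit of overparameterization)}
Let $D>n$.
\begin{itemize}
\item[(a)] If $r\ge1$, then $\runder(p)$ is strictly decreasing for $1\le p\le n$, with minimum
\[
\runder(n)=2c_r\sum_{j=n}^{D-1}t_j^{2r}.
\]
\item[(b)] If $q\ge r\ge0$, then for every $p$ with $n<p\le D$,
\[
\runder(n)-\risk_q(p)\ \ge\ \sum_{k\in[n]}S_k\,\|\ve_k-\vw^k\|^2\ >\ 0 .
\]
\end{itemize}
Hence, for $q\ge r\ge1$, every overparameterized model has strictly smaller risk than every underparameterized model.
\end{theorem}

\begin{remark}
The ``lowest risk'' theorem of \cite[Section 4]{XCRW} assumes $q\ge r\ge1$ and $D=\tau n$. It asserts the monotonicity and the minimum in (a), and that \emph{some} overparameterized model improves on this minimum. It is therefore contained in Theorem~\ref{thm:lowest}.
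\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lowest}]
(a) For $p<n$, \eqref{eq:under} gives $\runder(p+1)-\runder(p)=S_p-2\sigma_p$. This is negative, because $p+1\le n$ implies
\begin{equation}\label{eq:zeta}
\frac{S_p}{\sigma_p}=\sum_{\nu\ge0:\ p+n\nu<D}\Big(\frac{p+1}{p+1+n\nu}\Big)^{2r}<\sum_{\nu=0}^\infty\frac1{(1+\nu)^{2r}}\le2 .
\end{equation}
The value at $p=n$ is read from \eqref{eq:under}.

(b) Fix $k$ and write $\vw=\vw^k$ and $S=S_k$. Since $q\ge r$ and $k$ is the least element of $C_k$, we have $w_j/w_k\le\sigma_j/\sigma_k\le1$ for all $j\in C_k$. Summing the first inequality over $j$ gives $\sigma_k\le Sw_k$. Therefore
\begin{equation}\label{eq:key}
\sigma_k-\sigma_j=\sigma_k\Big(1-\frac{\sigma_j}{\sigma_k}\Big)\le Sw_k\Big(1-\frac{w_j}{w_k}\Big)=S(w_k-w_j),\qquad j\in C_k .
\end{equation}
The class $C_k$ contributes $S-2\sum_jw_j\sigma_j+S\|\vw\|^2$ to $\risk_q(p)$, and $2S-2\sigma_k$ to $\runder(n)$. By $\sum_jw_j=1$ and \eqref{eq:key}, the second contribution minus the first is
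\[
S(1-\|\vw\|^2)-2\sum_{j\in C_k}w_j(\sigma_k-\sigma_j)\ \ge\ S(1-\|\vw\|^2)-2S(w_k-\|\vw\|^2)=S\,\|\ve_k-\vw\|^2 .
\]
Now sum over $k$. The term $k=0$ is positive, because $p>n$ gives $w^0_n>0$.
\end{proof}

\section{Discussion on Necessity of the Decay Conditions}\label{sec:disc}
\paragraph{Matched weights.}
Let $\vp^k$ be the probability vector with entries $\sigma_j/S_k$ on $C_k$. Completing the square in \eqref{eq:main} gives, in both regimes,
\begin{equation}\label{eq:square}
\E\|\vt-\vth\|^2=\sum_{k\in[n]}S_k\big(1-\|\vp^k\|^2\big)+\sum_{k\in[n]}S_k\,\|\vw^k-\vp^k\|^2 .
\end{equation}
The first sum does not depend on $p$ or $q$. The second vanishes at $(p,q)=(D,r)$, and it is positive for $p<D$ because no $\vw^k$ then uses the frequency $D-1$. So for every $r\ge0$ the choice $(D,r)$ is optimal, and it strictly beats every smaller model. Identity \eqref{eq:square} is the usual proof that the Brier score is strictly proper, and the optimality is an instance of best linear prediction \cite{Stein}.

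\paragraph{The condition on $r$.}
The proof of Theorem~\ref{thm:lowest}(a) uses only $\sum_{m\ge1}m^{-2r}\le2$. This means $r\ge r_*$, where $r_*\approx0.864$ solves $\zeta(2r_*)=2$. No smaller $r$ works for all $n$ and $D$. Indeed, for $n\ge2$, $D=\tau n$, and $p=n-1$, the ratio in \eqref{eq:zeta} is exactly $\sum_{m=1}^\tau m^{-2r}$. If $r<r_*$, it exceeds $2$ for large $\tau$, and then $\runder(n)>\runder(n-1)$.

\paragraph{The condition on $q$.}
If $0\le q<r$, the improvement for every $p>n$ can fail. Take $D=2n$ and $p=n+1$. The extra frequency affects only the class $C_0=\{0,n\}$. On this class $\vw^0=(1-\alpha,\alpha)$ and $\vp^0=(1-\beta,\beta)$, where
\[
\alpha=\frac1{1+(n+1)^{2q}},\qquad\beta=\frac1{1+(n+1)^{2r}} .
\]
By \eqref{eq:square}, $\risk_q(n+1)-\runder(n)=2S_0\,\alpha(\alpha-2\beta)$. This is positive for large $n$, since $\alpha/\beta\to\infty$.

\section{Conclusion and Outlook}
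On an equispaced grid, the risk of weighted trigonometric interpolation is an average of squared distances between probability vectors. This gives the exact formula of \cite{XCRW}, and it explains why extra parameters help. At $p=n$ the estimator attributes each residue class entirely to its lowest frequency. For $p>n$ and $q\ge r$ it moves toward the true distribution of variance within the class.

The proof of \eqref{eq:main} works for arbitrary positive weights and variances. The proof of Theorem~\ref{thm:lowest}(b) uses the power laws only through $w^k_j/w^k_k\le\sigma_j/\sigma_k\le1$. Both proofs do rely on exact aliasing, and it would be interesting to find a counterpart of \eqref{eq:key} for perturbed grids.

\appendix
\section{Proof of the Rate Bound}\label{app:rate}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $k$, and write $\vw=\vw^k$ and $A=\sum_{j\in T_k}\sigma_j$. Since $q=r$, we have $\sigma_j=Aw_j$ on $T_k$. The frequencies in $T_k$ therefore contribute
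\[
A\sum_{j\in T_k}w_j\big(1-2w_j+\|\vw\|^2\big)=A(1-\|\vw\|^2)\le A(1-w_k^2)=(1+w_k)(A-\sigma_k)
\]
to \eqref{eq:main}. Each $j\in C_k\setminus T_k$ contributes $\sigma_j(1+\|\vw\|^2)\le2\sigma_j$. From $1\le k+1\le n$ we get
\[
\frac1{w_k}=1+\sum_{\nu=1}^{l-1}\Big(\frac{k+1}{k+1+n\nu}\Big)^{2r}\ge1+n^{-2r}\sum_{m=2}^{l}m^{-2r}\ge1+n^{-2r}\int_2^{l+1}x^{-2r}\,dx=1+\delta .
\]
We sum over $k$, and use $t_j^{2r}\le\int_j^{j+1}x^{-2r}\,dx$ for $j\ge1$ together with $c_r^{-1}\ge\int_1^{D+1}x^{-2r}\,dx=\kappa/(2r-1)$. This yields
\[
\risk_r(p)\le\frac{2+\delta}{1+\delta}\sum_{j=n}^{p-1}\sigma_j+2\sum_{j=p}^{D-1}\sigma_j
\le\frac1\kappa\Big(\frac{2+\delta}{1+\delta}\big(n^{1-2r}-p^{1-2r}\big)+2p^{1-2r}\Big).
\]
The coefficient of $p^{1-2r}$ on the right is $\delta/((1+\delta)\kappa)$, as required.
\end{proof}

\end{document}
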